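# UNI-MODE UNIQUENESS CONDITIONS FOR THREE-WAY CANDECOMP/PARAFAC BASED ON RELATIVE RANKS OF THE LOADINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give three sufficient conditions for uniqueness of the first loading matrix of a real or complex three-way CANDECOMP/PARAFAC (CP) model with nonzero loading vectors. This matrix may have collinear columns, and uniqueness is among all decompositions with at most as many terms. The first condition replaces two k-ranks by ranks taken relative to the first mode. For a family of models with repeated loadings, it admits asymptotically twice as many components as the uni-mode condition of Domanov and De Lathauwer. The second condition strictly relaxes the three-way condition of Lovitz and Petrov, and the third strictly relaxes that of Domanov and De Lathauwer. Each of the last two contains the main theorem of Guo, Miron, Brie, and Stegeman. All three determine the other two modes up to changes of basis within groups of collinear loadings.

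**Key words.** uni-mode uniqueness, partial uniqueness, CANDECOMP/PARAFAC, collinear loadings, Koszul flattening, matroid intersection

**AMS subject classifications.** 15A69, 15A75, 05B35

## 1. Introduction

The decomposition of an array into rank-one terms goes back to Hitchcock [13] and entered data analysis through Carroll and Chang [3] and Harshman [12]. For an $I\times J\times K$ array over $\mathbb F=\mathbb R$ or $\mathbb C$, this CP model reads

$$\mathcal X=[\mathbf A,\mathbf B,\mathbf C]=\sum_{r=1}^R \mathbf a_r\circ\mathbf b_r\circ\mathbf c_r. \tag{1.1}$$

The loading vectors $\mathbf a_r,\mathbf b_r,\mathbf c_r$ are the columns of $\mathbf A,\mathbf B,\mathbf C$ and are assumed nonzero throughout. An *alternative* is any decomposition $\mathcal X=[\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C}]$ with $\bar R\le R$ nonzero terms. We call $\mathbf A$ *unique* if every $\bar{\mathbf A}$ equals $\mathbf A$ up to permutation and scaling of the columns. The model is *essentially unique* if every alternative has the same rank-one terms. Collinear columns in $\mathbf A$ exclude essential uniqueness, but they do not exclude uniqueness of $\mathbf A$.

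For a matrix $\mathbf M$, let $\mathbf M_S$ consist of the columns indexed by $S$. The nullity $\nu(\mathbf M)$ is the number of columns minus the rank. The k-rank $k_{\mathbf M}$ is the largest $k$ such that any $k$ columns are independent. We write $\omega(\mathbf d)$ for the number of nonzero entries of $\mathbf d$.

Correcting an early statement of Kruskal [15], Guo, Miron, Brie, and Stegeman [11, Theorem 2.3] proved that $\mathbf A$ is unique if

$$\begin{cases}\operatorname{rank}(\mathbf A)+\min(k_{\mathbf B},k_{\mathbf C})\ge R+2,\\ \operatorname{rank}(\mathbf A)+\max\big(\operatorname{rank}(\mathbf B)+k_{\mathbf C},\ k_{\mathbf B}+\operatorname{rank}(\mathbf C)\big)\ge 2R+2.\end{cases}\tag{1.2}$$

Domanov and De Lathauwer [7] obtained a hierarchy of weaker conditions. The weakest of them [7, Proposition 4.9] asks that the vectors $\mathbf b_r\otimes\mathbf c_r$ be independent and that

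$$\operatorname{rank}[\mathbf B\operatorname{diag}(\mathbf A^T\mathbf x)\mathbf C^T]\ge\min\big(\omega(\mathbf A^T\mathbf x),\ \nu(\mathbf A)+2\big)\quad\text{for all }\mathbf x.\tag{1.3}$$

To our knowledge, this is the most general uni-mode condition available for the unconstrained model. Gubkin [10] showed that a condition of this type gives essential uniqueness when $k_{\mathbf A}\ge2$. By a different method, Lovitz and Petrov [18] proved essential uniqueness under

$$\operatorname{rank}(\mathbf A_S)+\operatorname{rank}(\mathbf B_S)+\operatorname{rank}(\mathbf C_S)\ge2|S|+2\quad\text{whenever }|S|\ge2.\tag{1.4}$$

Kothari, Moitra, and Wein [14] derived a further criterion for essential uniqueness from Koszul flattenings. Recent work treats border rank under Kruskal's condition [1] and computation under (1.4) [20].

Criteria for essential uniqueness cannot cover collinear loadings. Conditions (1.2) and (1.3) can, but when $\operatorname{rank}(\mathbf A)\ge2$ they force

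$$\min(J,K)\ge R-\operatorname{rank}(\mathbf A)+2,\tag{1.5}$$

as a generic $\mathbf x$ in (1.3) shows. Each additional dependent column of $\mathbf A$ thus costs one dimension in both other modes.

In this paper, the dependencies in one mode are measured relative to another mode. This leads to strict relaxations of (1.2), (1.3), and (1.4), and to uniqueness far outside the range (1.5). Section 2 states the conditions and relates them to the earlier ones. Section 3 draws the consequences for the other two modes, and section 4 contains examples. Constrained models are discussed in section 5, and section 6 concludes. The longer proofs are in the appendices.

## 2. Uni-mode uniqueness with linearly dependent loadings

Partition $E=\{1,\dots,R\}$ into *classes* $S_1,\dots,S_N$, where two indices share a class when their columns in $\mathbf A$ are collinear. We scale the loadings so that the columns of $\mathbf A$ within a class are equal.

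The model is called *block-unique* if every alternative has $R$ terms and, after permuting and rescaling its loadings, satisfies

$$\bar{\mathbf A}=\mathbf A,\qquad \bar{\mathbf B}_{S_n}\bar{\mathbf C}_{S_n}^T=\mathbf B_{S_n}\mathbf C_{S_n}^T\quad(n=1,\dots,N).$$

Block uniqueness implies uniqueness of $\mathbf A$, and for $k_{\mathbf A}\ge2$ it is essential uniqueness. A necessary condition for uniqueness of $\mathbf A$ is that

$$\mathbf B_{S_n}\text{ and }\mathbf C_{S_n}\text{ have full column rank for every }n,\tag{2.1}$$

since otherwise some class can be written with fewer terms.

### 2.1. The three conditions

Let $V$ be the column space of $\mathbf A$, and put $\rho=\dim V$. The *relative k-rank* $\kappa_{\mathbf B}$ is the largest $k\in\{1,\dots,\rho\}$ for which the sum of the subspaces

$$\Big(\mathbf a_r\wedge\textstyle\bigwedge^{k-1}V\Big)\otimes\mathbf b_r\ \subseteq\ \bigwedge^kV\otimes\mathbb F^J,\qquad r\in E,$$

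is direct. It is $0$ if there is no such $k$. For $k=1$, directness means that the $\mathbf a_r\otimes\mathbf b_r$ are independent. For $k=\rho$, it means that the $\mathbf b_r$ are independent. We define $\kappa_{\mathbf C}$ in the same way.

**THEOREM 2.1.** *The model (1.1) is block-unique if*

$$\kappa_{\mathbf B}+\kappa_{\mathbf C}\ge\operatorname{rank}(\mathbf A)+2.\tag{2.2}$$

*Proof.* This is shown in Appendix A. $\square$

The second condition counts only dependencies that fit into a triangular pattern. A *chain* of length $h$ for $\mathbf C$ on $S\subseteq E$ is a sequence $(r_1,\mathbf u_1),\dots,(r_h,\mathbf u_h)$ such that, for each $j$,

1. $\mathbf u_j$ is supported in $S$ and $\mathbf C\mathbf u_j=\mathbf 0$;
2. $\mathbf u_j(r_j)\neq0$;
3. $\mathbf u_j(r)=0$ whenever $\mathbf a_r\in\operatorname{span}(\mathbf a_{r_1},\dots,\mathbf a_{r_{j-1}})$.

The *relative nullity* $\tau_{\mathbf C}(S)$ is the greatest length of a chain, and $\tau_{\mathbf B}(S)$ is defined likewise. The vectors of a chain are independent, so $\tau_{\mathbf C}(S)\le\nu(\mathbf C_S)$. A set $S$ is *closed* if it contains every $r$ with $\mathbf a_r\in\operatorname{span}(\mathbf A_S)$.

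**THEOREM 2.2.** *The model (1.1) is block-unique if every nonempty closed set $S$ satisfies*

$$\min\big(\nu(\mathbf B_S)+\tau_{\mathbf C}(S),\ \tau_{\mathbf B}(S)+\nu(\mathbf C_S)\big)\le\max\big(\operatorname{rank}(\mathbf A_S)-2,\ 0\big).\tag{2.3}$$

*Proof.* This is shown in Appendix B. $\square$

In the third condition, the number of terms that enter a slice in (1.3) is replaced by the dimension that their loadings span.

**THEOREM 2.3.** *Assume (2.1), and assume that*

$$\operatorname{rank}(\mathbf A_S)+\operatorname{rank}(\mathbf B_S)\ge|S|+2\quad\text{whenever }\operatorname{rank}(\mathbf A_S)\ge2.\tag{2.4}$$

*Suppose that, for $(\mathbf P,\mathbf Q)=(\mathbf A,\mathbf B)$ or for $(\mathbf P,\mathbf Q)=(\mathbf B,\mathbf A)$,*

$$\operatorname{rank}[\mathbf Q\operatorname{diag}(\mathbf P^T\mathbf x)\mathbf C^T]\ge\min\big(\operatorname{rank}[\mathbf Q\operatorname{diag}(\mathbf P^T\mathbf x)],\ \nu(\mathbf P)+2\big)\quad\text{for all }\mathbf x.\tag{2.5}$$

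*Then the model (1.1) is block-unique.*

*Proof.* This is shown in Appendix C. $\square$

The relative k-rank can often be bounded by inspecting a zero pattern.

**LEMMA 2.4.** *Write $\mathbf A=\mathbf A'\boldsymbol\Psi$, where the columns of $\mathbf A'$ are a basis of $V$, and let $1\le k\le\rho$. Suppose that, for any $k$ rows of $\boldsymbol\Psi$, the columns of $\mathbf B$ indexed by the union of their supports are independent. Then $\kappa_{\mathbf B}\ge k$.*

*Proof.* Let $\sum_r w_r\otimes\mathbf b_r=0$ with $w_r\in\mathbf a_r\wedge\bigwedge^{k-1}V$. In the basis induced by $\mathbf A'$, the coordinates $w_r(T)$ are indexed by sets $T$ of $k$ rows of $\boldsymbol\Psi$. We have $w_r(T)=0$ unless column $r$ of $\boldsymbol\Psi$ has a nonzero entry in $T$. Hence $\sum_r w_r(T)\mathbf b_r=\mathbf 0$ involves only independent columns, and all $w_r(T)$ vanish. $\square$

### 2.2. Earlier uniqueness results

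The conditions recalled in section 1 are special cases of the new ones.

**PROPOSITION 2.5.**

1. *The condition $\operatorname{rank}(\mathbf A)+k_{\mathbf B}+k_{\mathbf C}\ge2R+2$ of [11, Theorem 2.1] implies (2.2).*
2. *Each of (1.2) and (1.4) implies the hypothesis of Theorem 2.2.*
3. *Condition (1.3) implies the hypotheses of Theorem 2.3.*

Since (1.2) implies (1.3) by [7], both Theorem 2.2 and Theorem 2.3 contain [11, Theorem 2.3]. Examples 1, 2, and 3 below show, respectively, that the three implications cannot be reversed.

Kruskal's original uni-mode conditions failed because their constants were too small by one [11, section 2.2]. The constants in (2.2) and (2.3) cannot be improved, whichever first loading matrix of rank at least two is prescribed.

**PROPOSITION 2.6.** *Let $\mathbf A$ have no zero columns, and let $S$ be closed with $\operatorname{rank}(\mathbf A_S)\ge2$. There are $\mathbf B$ and $\mathbf C$ for which $\mathbf A$ is not unique, although (2.3) fails only by one at $S$ and holds at every other nonempty closed set. If $S=E$, these matrices also satisfy $\kappa_{\mathbf B}+\kappa_{\mathbf C}=\operatorname{rank}(\mathbf A)+1$.*

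Both propositions are proved in Appendix D.

## 3. Partial uniqueness of the other two modes

When $\mathbf A$ is unique, [11, Theorem 3.1] splits the model along groups of columns of $\mathbf A$ whose spans form a direct sum. Each group must then be examined separately. Under the present conditions no direct sum is needed, and all solutions can be listed.

**COROLLARY 3.1.** *Under the hypotheses of any one of Theorems 2.1–2.3, the array $\mathcal X$ has rank $R$. Up to permutation and scaling, its $R$-term decompositions are exactly the triples $[\mathbf A,\bar{\mathbf B},\bar{\mathbf C}]$ with*

$$\bar{\mathbf B}_{S_n}=\mathbf B_{S_n}\boldsymbol\Gamma_n,\qquad\bar{\mathbf C}_{S_n}=\mathbf C_{S_n}\boldsymbol\Gamma_n^{-T}\quad(n=1,\dots,N),$$

*where the $\boldsymbol\Gamma_n$ are nonsingular.*

*Proof.* Block uniqueness gives the rank, and hence (2.1). Thus $\mathbf B_{S_n}\mathbf C_{S_n}^T$ has rank $|S_n|$, and its factorizations with $|S_n|$ columns are the ones displayed. $\square$

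In particular, a term that is alone in its class is identified in all three modes.

## 4. Examples

The prescribed k-ranks below are attained by Vandermonde matrices with distinct nodes.

*Example 1.* Let $N\ge4$ be even, and let $\mathbf A$ consist of $N$ independent vectors, each repeated $L\ge2$ times, so that $R=NL$. Let $\mathbf B$ and $\mathbf C$ have $J=K=R/2+L$ rows and k-rank $J$. Any $N/2+1$ classes have independent columns in $\mathbf B$ and in $\mathbf C$. By Lemma 2.4, Theorem 2.1 applies.

Here $R/J=2N/(N+2)$, which tends to $2$ as $N$ grows. In contrast, (1.5) permits only $R/J<L/(L-1)$, which tends to $1$ as $L$ grows. For $N=L=10$ we need $J=K=60$, whereas (1.2) and (1.3) need $J,K\ge92$.

*Example 2.* Keep $\mathbf A$ with $N=L=10$. Let $\mathbf B$ be $99\times100$ with a single dependency, involving one column from each of $S_1,S_2,S_3$. To obtain $\mathbf C$, start from a $40\times100$ matrix of k-rank $40$. Project it along the sum of three of its columns, one from each of $S_4,S_5,S_6$. Then $K=39$.

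A closed set $S$ is a union of $f$ classes, and $\operatorname{rank}(\mathbf A_S)=f$. The sum $\nu(\mathbf B_S)+\nu(\mathbf C_S)$ is $0$ for $f\le2$ and at most $1$ for $f=3$.

Now let $f\ge4$. The last two vectors of a chain of length $h\ge2$ are supported together in at most $f-h+2$ classes. Any four classes have nullity at most one in $\mathbf C$, so $f-h+2\ge5$. Hence $\tau_{\mathbf C}(S)\le f-3$, and (2.3) holds. Theorem 2.2 applies, while (1.4) and (1.5) both fail.

*Example 3.* Let $R=16$, $J=K=6$, and $\mathbf A=[\mathbf e_1\ \mathbf e_1\ \mathbf e_2\ \cdots\ \mathbf e_{15}]$. Put $\mathbf b_5=\mathbf b_3+\mathbf b_4$, and take $\mathbf C$ and the other columns of $\mathbf B$ generic. Then (2.1) and (2.4) hold. Condition (1.3) fails when $\mathbf A^T\mathbf x$ has support $\{3,4,5\}$, and (1.4) fails as well.

We check (2.5) for $(\mathbf P,\mathbf Q)=(\mathbf A,\mathbf B)$ by counting complex dimensions. Fix $\mathbf d\ne\mathbf 0$, and let $\delta=\operatorname{rank}[\mathbf B\operatorname{diag}(\mathbf d)]$. As $\mathbf C$ varies, $\mathbf B\operatorname{diag}(\mathbf d)\mathbf C^T$ ranges linearly over a copy of the space of $\delta\times6$ matrices. For $\delta=1,\dots,6$, its rank is below $\min(\delta,3)$ on a set of codimension $6,5,4,8,12,16$, respectively.

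Up to scaling, the vectors $\mathbf d$ with a given $\delta$ form a set of dimension at most $1,2,3,4,5,15$, respectively. Each dimension is smaller than the corresponding codimension. A generic $\mathbf C$ therefore satisfies (2.5), and Theorem 2.3 applies.

*Example 4.* The improvement is not confined to collinear loadings. Let $\mathbf A$ be the $10\times55$ matrix with columns $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$ for $i<j$. Let $\mathbf B$ and $\mathbf C$ be $45\times55$ with k-rank $45$. The supports of any six rows of $\mathbf A$ cover $45$ columns, so $\kappa_{\mathbf B},\kappa_{\mathbf C}\ge6$. As $k_{\mathbf A}=2$, Theorem 2.1 gives essential uniqueness. Condition (1.4) would require $100\ge112$, and (1.5) fails for every ordering of the modes.

## 5. Comparison to results for constrained models

The PARALIND and CONFAC models [2, 4] prescribe the dependencies among the loadings through constraint matrices such as $\boldsymbol\Psi$ in Lemma 2.4. The uniqueness results of Stegeman and de Almeida [21] compare a solution only with others that obey the same constraints. This is a weaker notion of uniqueness, and we do not claim to contain their conditions.

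A direct comparison is possible for decompositions in rank-$(1,L_n,L_n)$ terms. Let $k'_{\mathbf B}$ be the largest $k\le N$ such that any $k$ classes together have independent columns in $\mathbf B$. Define $k'_{\mathbf C}$ likewise.

**COROLLARY 5.1.** *The model (1.1) is block-unique if*

$$\operatorname{rank}(\mathbf A)+k'_{\mathbf B}+k'_{\mathbf C}\ge2N+2.\tag{5.1}$$

*Proof.* Choose $\mathbf A'$ among the columns of $\mathbf A$. Then the supports of $k$ rows of $\boldsymbol\Psi$ meet at most $k+N-\rho$ classes. By (5.1), the number $k'_{\mathbf B}-N+\rho$ lies between $2$ and $\rho$. Lemma 2.4 gives $\kappa_{\mathbf B}\ge k'_{\mathbf B}-N+\rho$. Adding the same bound for $\mathbf C$ gives (2.2). $\square$

De Lathauwer [5, Lemma 4.2] (see also [8, Theorem 1.8]) assumes classes of equal size and uses (5.1) with $\operatorname{rank}(\mathbf A)$ replaced by the k-rank of the $N$ distinct columns. He concludes that these columns are unique among decompositions with the same block sizes. Corollary 5.1 uses the rank, allows unequal sizes, identifies the blocks too, and places no block structure on the alternative.

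## 6. Conclusions

Measuring dependencies relative to another mode relaxes the uni-mode conditions of [11] and [7], as well as the three-way condition of [18]. Under each new condition, the only freedom beyond permutation and scaling is a change of basis within each class of collinear loadings. The conditions are sufficient and concern three-way arrays. We do not claim that they are necessary or that they can always be checked efficiently.

## Appendix A. Proof of Theorem 2.1

All three proofs use the following setup. Given an alternative, index its terms by a set $\bar E$ disjoint from $E$. For $s\in\bar E$, put $(\mathbf a_s,\mathbf b_s,\mathbf c_s)=(\bar{\mathbf a}_s,\bar{\mathbf b}_s,-\bar{\mathbf c}_s)$. A nonempty set $G\subseteq E\cup\bar E$ is *null* if

$$\sum_{t\in G}\mathbf a_t\circ\mathbf b_t\circ\mathbf c_t=0.$$

The set $E\cup\bar E$ is null. For a null set $G$ we write $S=G\cap E$ and $\bar S=G\cap\bar E$. The strategy of splitting into null sets and counting their terms comes from Lovitz and Petrov [18].

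**LEMMA A.1.** *Assume (2.1). Suppose that $E\cup\bar E$ is partitioned into null sets, and that every part with $|\bar S|\le|S|$ has $\operatorname{rank}(\mathbf A_S)=1$. Then the alternative has the form required for block uniqueness.*

*Proof.* Take a part with $|\bar S|\le|S|$, and let $\mathbf a$ be the common column of $\mathbf A_S$. For every $\mathbf x$ with $\mathbf x^T\mathbf a=1$,

$$\sum_{s\in\bar S}(\mathbf x^T\bar{\mathbf a}_s)\,\bar{\mathbf b}_s\bar{\mathbf c}_s^T=\mathbf B_S\mathbf C_S^T .$$

The right side has rank $|S|$. Hence $|\bar S|=|S|$, and $\mathbf x^T\bar{\mathbf a}_s\neq0$ for all such $\mathbf x$. The latter forces $\bar{\mathbf a}_s$ to be collinear with $\mathbf a$.

Thus every part has $|\bar S|\ge|S|$. Since $\bar R\le R$, equality holds in every part, and the preceding argument applies to all of them. Rescale the $\bar{\mathbf a}_s$ and add the parts that belong to the same class. $\square$

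The next proof uses the Koszul flattening of Landsberg and Ottaviani [16]. Its use for uniqueness through rank additivity follows [14].

*Proof of Theorem 2.1.* Directness in the definition of $\kappa_{\mathbf B}$ passes from level $k$ to level $k-1$. Indeed, take a relation $\sum_r w_r\otimes\mathbf b_r=0$ at level $k-1<\rho$ with some $w_r\ne0$. Wedging with a vector $\mathbf v$ such that $\mathbf v\wedge w_r\neq0$ gives a nontrivial relation at level $k$. The same holds for $\mathbf C$.

By (2.2), both relative k-ranks are at least $2$. Directness at level $1$ then gives (2.1). Put $j=\kappa_{\mathbf C}-1$, so that $1\le j<\rho$ and $\rho-j+1\le\kappa_{\mathbf B}$.

For $\mathbf a\in V$, define

$$\mathcal K(\mathbf a\circ\mathbf b\circ\mathbf c):\ \textstyle\bigwedge^{j-1}V\otimes\mathbb F^J\to\bigwedge^jV\otimes\mathbb F^K,\qquad \xi\otimes\mathbf y\mapsto(\mathbf y^T\mathbf b)\,(\mathbf a\wedge\xi)\otimes\mathbf c,$$

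and extend $\mathcal K$ linearly. For a nonzero term, this map has rank $\gamma=\binom{\rho-1}{j-1}$ and image $(\mathbf a\wedge\bigwedge^{j-1}V)\otimes\mathbf c$. Identify the dual of $\bigwedge^{j-1}V$ with $\bigwedge^{\rho-j+1}V$ by the wedge pairing. The row space of the map is then $(\mathbf a\wedge\bigwedge^{\rho-j}V)\otimes\mathbf b$.

The $R$ terms of (1.1) therefore give maps with independent images and independent row spaces. Consequently $\mathcal K(\mathcal X)$ has rank $R\gamma$, and its image is the direct sum of their images.

Now take an alternative. For any projection $\pi$ of $\mathbb F^I$ onto $V$, we have $\mathcal X=\sum_s\pi\bar{\mathbf a}_s\circ\bar{\mathbf b}_s\circ\bar{\mathbf c}_s$. Comparing ranks gives $\bar R=R$ and $\pi\bar{\mathbf a}_s\ne\mathbf 0$. As $\pi$ is arbitrary, $\bar{\mathbf a}_s\in V$. The image of $\mathcal K(\mathcal X)$ lies in the sum of the images of the $R$ alternative terms, and equals that sum by dimension. So, for each $s$,

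$$\Big(\bar{\mathbf a}_s\wedge\textstyle\bigwedge^{j-1}V\Big)\otimes\bar{\mathbf c}_s\ \subseteq\ \bigoplus_{r\in E}\Big(\mathbf a_r\wedge\bigwedge^{j-1}V\Big)\otimes\mathbf c_r.\tag{A.1}$$

Fix $s$. Since $j<\rho$ and $\mathbb F$ is infinite, there is a $j$-dimensional subspace $\Phi\subset V$ that contains $\bar{\mathbf a}_s$ and contains no $\mathbf a_r$, $r\in E$, except those collinear with $\bar{\mathbf a}_s$. Let $w$ be the wedge product of a basis of $\Phi$. By (A.1),

$$w\otimes\bar{\mathbf c}_s=\sum_{r\in E}w_r\otimes\mathbf c_r,\qquad w_r\in\mathbf a_r\wedge\textstyle\bigwedge^{j-1}V.$$

Wedging with any $\mathbf v\in\Phi$ annihilates the left side. Directness at level $j+1=\kappa_{\mathbf C}$ gives $\mathbf v\wedge w_r=0$ for every $r$. As this holds for all $\mathbf v\in\Phi$, we have $w_r=\lambda_rw$ for scalars $\lambda_r$.

If $\lambda_r\ne0$, then $\mathbf a_r\wedge w=0$. Hence $\mathbf a_r\in\Phi$, and $\mathbf a_r$ is collinear with $\bar{\mathbf a}_s$. Since $\bar{\mathbf c}_s=\sum_r\lambda_r\mathbf c_r\neq\mathbf 0$, there is a class $S_n$ with

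$$\bar{\mathbf a}_s\otimes\bar{\mathbf c}_s\in\operatorname{span}\{\mathbf a_r\otimes\mathbf c_r:r\in S_n\}.$$

These $N$ spans are independent, by directness at level $1$. Each class, together with the alternative terms assigned to it, is therefore null. Lemma A.1 finishes the proof. $\square$

## Appendix B. Proof of Theorem 2.2

We need the matroid intersection theorem.

**LEMMA B.1** (Edmonds [9]). *Two matroids on a finite set $H$, with rank functions $\rho_1$ and $\rho_2$, have a common independent set of size $\Delta$ unless some partition $H=H'\cup H''$ has $\rho_1(H')+\rho_2(H'')<\Delta$.*

The next lemma is the main step. With $\nu(\mathbf C_S)$ in place of $\tau_{\mathbf C}(S)$, it follows from the splitting theorem of [18]. Our ordering of supports plays the role of the ear decomposition used there.

**LEMMA B.2.** *Let $G=S\cup\bar S$ be an inclusion-minimal null set, and let the vectors $\mathbf a_r\otimes\mathbf c_r$, $r\in S$, be independent. Then*

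$$\operatorname{rank}(\mathbf A_S)+\operatorname{rank}(\mathbf B_S)-1\le|\bar S|+\tau_{\mathbf C}(S).$$

*Proof.* Chains on subsets of $G$ are defined as in section 2.1, using the vectors $\mathbf a_t$ and $\mathbf c_t$ for $t\in G$.

*Step 1: a basis of relations.* Let

$$Y=\Big\{\mathbf y\in\mathbb F^G:\ \sum_{t\in G}\mathbf y(t)\,\mathbf a_t\otimes\mathbf c_t=\mathbf 0\Big\},\qquad q=\dim Y.$$

The space $Y$ contains the rows of the matrix $[\mathbf b_t]_{t\in G}$, so $q\ge\operatorname{rank}(\mathbf B_S)$. By the independence assumption, restriction to $\bar S$ is injective on $Y$. Hence there are indices $s_1,\dots,s_q\in\bar S$ and a basis $\mathbf y_1,\dots,\mathbf y_q$ of $Y$ with $\mathbf y_i(s_k)=\delta_{ik}$. Any element of $Y$ supported within $\operatorname{supp}\mathbf y_k$ is a multiple of $\mathbf y_k$.

The supports of the $\mathbf y_k$ cover $G$, because no $\mathbf b_t$ is zero. They cannot be divided into two nonempty families with disjoint unions. Otherwise, restriction to either union would preserve $Y$. Applied to the rows of $[\mathbf b_t]$, this would make that union a smaller null set.

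Put $H_k=\operatorname{supp}\mathbf y_k\setminus\{s_k\}$. By the preceding paragraph, we can order the basis so that $H_k$ meets $H_1\cup\dots\cup H_{k-1}$ for each $k\ge2$. Define

$$V_0=\operatorname{span}(\mathbf a_{s_1}),\qquad V_k=\operatorname{span}\{\mathbf a_t:t\in H_1\cup\dots\cup H_k\}\quad(k\ge1).$$

The relation $\mathbf y_k$ shows that $\mathbf a_{s_k}\in V_k$. In particular, $V_0\subseteq V_1$.

*Step 2: a choice of indices.* Fix $k\ge1$, and let $\Delta=\dim V_k-\dim V_{k-1}$. We claim that $H_k$ contains $r_1,\dots,r_\Delta$ whose first-mode vectors are independent modulo $\mathbf a_{s_k}$ and also independent modulo $V_{k-1}$. For $k=1$ the two requirements coincide, and the claim is clear.

Let $k\ge2$, and suppose the claim fails. Lemma B.1 gives a partition $H_k=H'\cup H''$ such that

$$U'=\operatorname{span}\{\mathbf a_t:t\in H'\cup\{s_k\}\},\qquad U''=V_{k-1}+\operatorname{span}\{\mathbf a_t:t\in H''\}$$

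satisfy

$$(\dim U'-1)+(\dim U''-\dim V_{k-1})\le\Delta-1.$$

Thus $\dim U'+\dim U''\le\dim V_k$. Since $U'+U''=V_k$, the sum is direct. The restriction of $\mathbf y_k$ to $H'\cup\{s_k\}$ is therefore a nonzero element of $Y$.

An index $t$ that $H_k$ shares with an earlier $H_i$ has $\mathbf a_t\in V_{k-1}\subseteq U''$, so $t\notin H'$. The restriction thus has strictly smaller support than $\mathbf y_k$, contrary to Step 1.

*Step 3: construction of a chain.* We show by induction that $H_1\cup\dots\cup H_k$ carries a chain of length $\dim V_k-1$. For $k=0$, take the empty chain.

For $k\ge1$, take the indices from Step 2. Choose $\mathbf x_1,\dots,\mathbf x_\Delta$ with $\mathbf x_i^T\mathbf a_{s_k}=0$ and $\mathbf x_i^T\mathbf a_{r_l}=\delta_{il}$. Set

$$\mathbf u_i(t)=(\mathbf x_i^T\mathbf a_t)\,\mathbf y_k(t).$$

Contracting the relation $\mathbf y_k$ with $\mathbf x_i$ gives $\sum_t\mathbf u_i(t)\mathbf c_t=\mathbf 0$. So $(r_1,\mathbf u_1),\dots,(r_\Delta,\mathbf u_\Delta)$ is a chain on $H_k$.

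Place the chain from stage $k-1$ after it. The vectors of that chain are supported where $\mathbf a_t\in V_{k-1}$. By independence modulo $V_{k-1}$, every subspace $W\subseteq V_{k-1}$ satisfies

$$\big(W+\operatorname{span}(\mathbf a_{r_1},\dots,\mathbf a_{r_\Delta})\big)\cap V_{k-1}=W.$$

Those vectors therefore still have all the required zeros, and the concatenation is a chain of length $\dim V_k-1$.

*Step 4: removal of the alternative terms.* For $k=q$, we have a chain on $G\setminus\{s_1,\dots,s_q\}$ of length at least $\operatorname{rank}(\mathbf A_S)-1$.

Any index $t$ can be removed from the underlying set at the cost of at most one member of the chain. If all vectors vanish at $t$, nothing changes. Otherwise, let $\mathbf u_l$ be the last vector that is nonzero at $t$. Subtract multiples of $\mathbf u_l$ from the earlier vectors to cancel their entries at $t$, and discard $(r_l,\mathbf u_l)$. For $i<l$, the vector $\mathbf u_l$ vanishes at $r_i$ and wherever $\mathbf u_i$ is required to vanish. So the result is again a chain.

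Removing the remaining $|\bar S|-q$ indices of $\bar S$ gives

$$\tau_{\mathbf C}(S)\ge\operatorname{rank}(\mathbf A_S)-1-|\bar S|+q.$$

The lemma follows from $q\ge\operatorname{rank}(\mathbf B_S)$. $\square$

*Proof of Theorem 2.2.* The left side of (2.3) does not decrease when $S$ grows, and passing to the closure of $S$ leaves the right side unchanged. Hence (2.3) holds for all nonempty $S$. Since relative nullities are at most nullities, both $\tau_{\mathbf B}(S)$ and $\tau_{\mathbf C}(S)$ are less than $\operatorname{rank}(\mathbf A_S)$.

Suppose that $\sum_r d_r\,\mathbf a_r\otimes\mathbf c_r=\mathbf 0$, where $\mathbf d$ has nonempty support $S\subseteq E$. Choose a basis $\mathbf a_{r_1},\dots,\mathbf a_{r_h}$ among the columns of $\mathbf A_S$, with dual vectors $\mathbf x_i$. Then $\mathbf u_i(r)=d_r\mathbf x_i^T\mathbf a_r$ defines a chain of length $\operatorname{rank}(\mathbf A_S)$, which is impossible. So the $\mathbf a_r\otimes\mathbf c_r$, $r\in E$, are independent. The same holds for the $\mathbf a_r\otimes\mathbf b_r$, and (2.1) follows.

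Given an alternative, partition $E\cup\bar E$ into minimal null sets. Consider a part with $|\bar S|\le|S|$. Apply Lemma B.2 as stated, and again with $\mathbf B$ and $\mathbf C$ interchanged. Both entries of the minimum in (2.3) are then at least $\operatorname{rank}(\mathbf A_S)-1$. This forces $\operatorname{rank}(\mathbf A_S)=1$, and Lemma A.1 applies. $\square$

## Appendix C. Proof of Theorem 2.3

We use Rado's theorem in the following form.

**LEMMA C.1** (Rado [19]). *Let $Z_1,\dots,Z_n$ be finite families of vectors, and let $\gamma_1,\dots,\gamma_n$ be positive integers. Suppose that*

$$\dim\operatorname{span}\bigcup_{i\in\Omega}Z_i\ge\sum_{i\in\Omega}\gamma_i$$

*for every index set $\Omega$. Then one can select $\gamma_i$ vectors from each $Z_i$ so that all the selected vectors together are independent.*

The minimization below is modeled on the Dilworth truncation, as used by Lovász [17].

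*Proof of Theorem 2.3.* Fix an alternative. For $t\in E\cup\bar E$, let $\mathbf p_t$ and $\mathbf q_t$ be the loadings in the modes of $\mathbf P$ and $\mathbf Q$. Put

$$\mathbf M(\mathbf x)=\mathbf Q\operatorname{diag}(\mathbf P^T\mathbf x)\mathbf C^T=\bar{\mathbf Q}\operatorname{diag}(\bar{\mathbf P}^T\mathbf x)\bar{\mathbf C}^T.$$

If $\operatorname{rank}\mathbf M(\mathbf x)\le\nu(\mathbf P)+1$, then (2.5) shows that $\mathbf M(\mathbf x)$ and $\mathbf Q\operatorname{diag}(\mathbf P^T\mathbf x)$ have the same column space. Thus, for $r\in E$,

$$\operatorname{rank}\mathbf M(\mathbf x)\le\nu(\mathbf P)+1\ \text{ and }\ \mathbf x^T\mathbf p_r\ne0\quad\Longrightarrow\quad\mathbf q_r\in\operatorname{span}\mathbf M(\mathbf x).\tag{C.1}$$

In particular, $\bar{\mathbf P}^T\mathbf x=\mathbf 0$ implies $\mathbf P^T\mathbf x=\mathbf 0$. Hence $\operatorname{rank}(\bar{\mathbf P})\ge\operatorname{rank}(\mathbf P)$.

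A *cover* is a finite family of pairs $(U_i,W_i)$ of nonzero subspaces such that every $s\in\bar E$ has $\mathbf p_s\in U_i$ and $\mathbf q_s\in W_i$ for some $i$. Its cost is $\sum_i\gamma_i$, where

$$\gamma_i=\dim U_i+\dim W_i-1.$$

Choose a cover of least cost and, among these, one with the fewest pairs. Merging two or more pairs into their sum must then increase the cost. Therefore

$$\dim\sum_{i\in\Omega}U_i+\dim\sum_{i\in\Omega}W_i\ge\sum_{i\in\Omega}\gamma_i+2\qquad(|\Omega|\ge2).\tag{C.2}$$

*Step 1: the spaces $U_i\otimes W_i$ are independent.* Let $\mathbf U_i$ and $\mathbf W_i$ be basis matrices. Suppose that $\sum_{i\in\Omega}\mathbf U_i\mathbf D_i\mathbf W_i^T=\mathbf 0$, with $\Omega$ nonempty and all $\mathbf D_i\neq\mathbf 0$. Then $|\Omega|\ge2$.

Write this relation as $\mathbf U\mathbf D\mathbf W^T=\mathbf 0$, where $\mathbf U$ and $\mathbf W$ concatenate the bases and $\mathbf D$ is block diagonal. Sylvester's rank inequality gives

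$$\nu(\mathbf U)+\nu(\mathbf W)\ge\operatorname{rank}(\mathbf D)\ge|\Omega|.$$

But (C.2) says that $\nu(\mathbf U)+\nu(\mathbf W)\le|\Omega|-2$, a contradiction.

*Step 2: the original terms are also covered.* Suppose that, for some $r\in E$, no $i$ has both $\mathbf p_r\in U_i$ and $\mathbf q_r\in W_i$.

Take the quotients of the two mode spaces by $\mathbf p_r$ and by $\mathbf q_r$, and form their direct sum. Let $Z_i$ consist of the images there of the $\gamma_i+1$ basis vectors of $U_i$ and $W_i$. The hypothesis of Lemma C.1 holds for $|\Omega|=1$ by the choice of $r$, and for $|\Omega|\ge2$ by (C.2).

The resulting selection omits one vector from each $Z_i$. It therefore retains the whole basis of $U_i$ or the whole basis of $W_i$. Let $U$ be the sum of the $U_i$ whose bases are retained, and let $W$ be the sum of the $W_i$ over the other indices. Independence in the quotients gives

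$$\mathbf p_r\notin U,\qquad\mathbf q_r\notin W.$$

On the other hand, every $s\in\bar E$ has $\mathbf p_s\in U$ or $\mathbf q_s\in W$.

Enlarge $\{s\in\bar E:\mathbf p_s\in U\}$ to a set $T\subseteq\bar E$ that is maximal subject to $\mathbf p_r\notin\operatorname{span}(\bar{\mathbf P}_T)$. By maximality, every column of $\bar{\mathbf P}$ lies in $\operatorname{span}(\bar{\mathbf P}_T,\mathbf p_r)$. So

$$|T|\ge\operatorname{rank}(\bar{\mathbf P})-1\ge\operatorname{rank}(\mathbf P)-1.$$

Choose $\mathbf x$ with $\mathbf x^T\bar{\mathbf P}_T=\mathbf 0$ and $\mathbf x^T\mathbf p_r\neq0$. The alternative expresses $\mathbf M(\mathbf x)$ as a sum of at most $\bar R-|T|\le\nu(\mathbf P)+1$ rank-one matrices, all with columns in $W$. By (C.1), $\mathbf q_r\in W$. This is a contradiction.

*Step 3: the partition.* By Steps 1 and 2, the sets

$$G_i=\{t\in E\cup\bar E:\mathbf p_t\in U_i,\ \mathbf q_t\in W_i\}$$

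partition $E\cup\bar E$ into null sets. None is empty, since an unused pair could be deleted from the cover.

Write $G_i=S\cup\bar S$. Replacing $(U_i,W_i)$ by the pairs $(\operatorname{span}\mathbf p_s,\operatorname{span}\mathbf q_s)$ for $s\in\bar S$ gives another cover. Hence $\gamma_i\le|\bar S|$, and

$$\operatorname{rank}(\mathbf A_S)+\operatorname{rank}(\mathbf B_S)\le\gamma_i+1\le|\bar S|+1.$$

If $|\bar S|\le|S|$, then (2.4) forces $\operatorname{rank}(\mathbf A_S)=1$. Lemma A.1 now applies. $\square$

## Appendix D. Proofs of Propositions 2.5 and 2.6

*Proof of Proposition 2.5.* Put $m=\nu(\mathbf A)+2$.

*Part 1.* Choose $\mathbf A'$ among the columns of $\mathbf A$. The supports of $k$ rows of $\boldsymbol\Psi$ then cover at most $k+R-\rho$ columns. The hypothesis places $k_{\mathbf B}-R+\rho$ between $2$ and $\rho$, so Lemma 2.4 gives $\kappa_{\mathbf B}\ge k_{\mathbf B}-R+\rho$. Adding the corresponding bound for $\mathbf C$ gives (2.2).

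*Part 2.* It suffices to show that

$$\nu(\mathbf B_S)+\nu(\mathbf C_S)\le\max(\operatorname{rank}(\mathbf A_S)-2,\,0)$$

for every nonempty $S$. Under (1.4) this is immediate.

Under (1.2) we have $k_{\mathbf B},k_{\mathbf C}\ge m$. By symmetry, we may assume that $\operatorname{rank}(\mathbf B)+k_{\mathbf C}\ge R+m$. If $|S|\le k_{\mathbf C}$, the sum of the two nullities is at most $\max(|S|-m,0)$. Otherwise it is at most

$$(R-\operatorname{rank}(\mathbf B))+(|S|-k_{\mathbf C})\le|S|-m.$$

Finally, $|S|-m\le\operatorname{rank}(\mathbf A_S)-2$, because $\nu(\mathbf A_S)\le\nu(\mathbf A)$.

*Part 3.* Since $\operatorname{rank}[\mathbf B\operatorname{diag}(\mathbf d)]\le\omega(\mathbf d)$, condition (1.3) gives (2.5) for $(\mathbf P,\mathbf Q)=(\mathbf A,\mathbf B)$.

Given a nonempty $S$, take $\rho-\operatorname{rank}(\mathbf A_S)$ columns of $\mathbf A$ that are independent modulo $\operatorname{span}(\mathbf A_S)$. Choose $\mathbf x$ that annihilates these columns and no column of $\mathbf A_S$. The number $w$ of nonzero entries of $\mathbf A^T\mathbf x$ outside $S$ is at most $\nu(\mathbf A)-\nu(\mathbf A_S)$. Dropping those $w$ terms from the slice in (1.3) lowers its rank by at most $w$. Hence

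$$\min\big(\operatorname{rank}(\mathbf B_S),\operatorname{rank}(\mathbf C_S)\big)\ge\min(|S|+w,\,m)-w\ge\min\big(|S|,\ \nu(\mathbf A_S)+2\big).$$

This gives (2.1) when $\operatorname{rank}(\mathbf A_S)=1$, and (2.4) otherwise. $\square$

*Proof of Proposition 2.6.* The construction uses polynomial loadings, as in Derksen's proof that Kruskal's inequality is sharp [6].

Let $d=\operatorname{rank}(\mathbf A_S)$, and number the columns so that $\mathbf a_1,\dots,\mathbf a_d$ form a basis of $\operatorname{span}(\mathbf A_S)$. Put

$$\mathbf b(z)=(1,z)^T,\qquad\mathbf c(z)=(1,z,\dots,z^{d-2})^T,$$

both padded with $R-d$ zeros. For distinct $z_1,\dots,z_d$, set $\mathbf b_r=\mathbf b(z_r)$ and $\mathbf c_r=\mathbf c(z_r)$. For $r>d$, use distinct unit vectors in the added coordinates.

The entries of $\mathbf H(z)=\mathbf b(z)\mathbf c(z)^T$ have degree at most $d-1$. So $\mathbf H(z)=\sum_{r\le d}\lambda_r(z)\mathbf H(z_r)$, where the $\lambda_r$ are the Lagrange polynomials. For $z\notin\{z_1,\dots,z_d\}$, it follows that

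$$\sum_{r=1}^d\mathbf a_r\circ\mathbf H(z_r)=\frac{\mathbf a_1}{\lambda_1(z)}\circ\mathbf H(z)+\sum_{r=2}^d\Big(\mathbf a_r-\frac{\lambda_r(z)}{\lambda_1(z)}\mathbf a_1\Big)\circ\mathbf H(z_r).$$

The ratio $\lambda_2/\lambda_1$ is not constant. The first-mode loading of the term $r=2$ therefore takes infinitely many directions, and $\mathbf A$ is not unique.

If a closed set $S'$ contains $j$ of the indices $1,\dots,d$, then

$$\nu(\mathbf B_{S'})+\nu(\mathbf C_{S'})=\max(j-2,0)+\max(j-d+1,0).$$

For $j<d$ this gives (2.3), because $\operatorname{rank}(\mathbf A_{S'})\ge j$. For $j=d$ the sum is $d-1$ and $S'\supseteq S$, so (2.3) holds unless $S'=S$. At $S$ it fails by at most one, and it must fail by Theorem 2.2.

If $S=E$, Lemma 2.4 with $\mathbf A'=[\mathbf a_1\ \cdots\ \mathbf a_d]$ gives $\kappa_{\mathbf B}\ge2$ and $\kappa_{\mathbf C}\ge d-1$. By Theorem 2.1, their sum cannot exceed $d+1$. $\square$
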